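# On Ordering the Bayes Risks of Feature Subsets by Means of Parities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that a class is to be predicted from discrete features whose sample spaces are fixed in advance. Peña and Nilsson proved that the Bayes risks of the feature subsets can follow any strict ordering in which supersets come before their subsets. We give a simpler proof, based on one explicit distribution. Under this distribution the features are independent, the Bayes classifier over each subset is the parity of that subset, and the $i$-th subset has Bayes risk exactly $(1-2^{-i})/2$. We also give a short proof of their solution to the problem of finding the minimal subset with minimal Bayes risk.

**Index Terms**—Feature selection, Bayes risk, parity functions.

## 1 Introduction

Suppose that a class is to be predicted from $n$ discrete features whose sample spaces are fixed in advance. The Bayes risk of a feature subset is the smallest error probability that can be attained by observing that subset alone. Observing more features never increases it. The main theorem of Peña and Nilsson [7, Theorem 1] says that nothing else restricts the strict orderings of the Bayes risks. This is why the $k$-optimal problem, which asks for a best subset of size $k$, calls for exhaustive search.

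In Section 3, we give a simpler proof of this theorem in its full generality. We let the posterior distribution of the class be a weighted sum of parities, where the parity of the $i$-th subset has weight $2^{-i}$. When only the $i$-th subset is observed, all the earlier parities average out, and its own parity outweighs all the later ones together. The Bayes risk can then be read off. We compare this argument with the earlier ones after presenting it.

Peña and Nilsson also solve the minimal-optimal problem, which asks for a minimal subset that predicts as well as all the features together. In Section 4, we derive their solution from a single characterization. None of our proofs relies on a result of the works cited.

## 2 Preliminaries

We follow the notation in [7]. The features are $X=(X_1,\ldots,X_n)$ with $n\geq 1$, and the class is $Y$. Each of these variables has a prescribed finite sample space with at least two states. The states of each feature are named $0,1,\ldots$. Lower-case letters stand for states, and $\subset$ stands for proper inclusion.

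A classifier over $S\subseteq X$ is a function $g$ from the states of $S$ to those of $Y$. Its risk is $R(g(S))=P(g(S)\neq Y)$. The risk is minimized by the Bayes classifier $g^*(S)$, which maps each $s$ to a class that maximizes $p(y|s)$. Thus, $R(g^*(S))$ is the Bayes risk of $S$.

The *sign* of a feature is $+1$ if the feature is in state $0$, and $-1$ otherwise. The *parity* of a feature subset is the product of the signs of its members. The parity of the empty set is $1$.

## 3 On the Possible Orderings

The theorem below is [7, Theorem 1], with the values of the risks added.

**Theorem 1:** Let $S_1,\ldots,S_{2^n}$ list the subsets of $X$ so that $S_j\subset S_i$ implies $j>i$. Then, some probability distribution $p$ over $(X,Y)$ satisfies

$$R(g^*(S_i))=\frac{1-2^{-i}}{2}\quad\text{for all } i.$$

In particular, $R(g^*(S_1))<\cdots<R(g^*(S_{2^n}))$.

*Proof:* Let the features be independent, each with probability $1/2$ on state $0$ and the other half spread evenly over its remaining states. Their signs are then independent and have mean zero. Write $\chi_j$ for the parity of $S_j$. Name two of the classes $+1$ and $-1$, give any others probability zero, and set

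$$p(y|x)=\frac12\Big(1+y\sum_{j=1}^{2^n}2^{-j}\chi_j\Big),\qquad y=\pm1. \tag{1}$$

This is a distribution because $\sum_j 2^{-j}<1$.

Fix $i$ and average Equation 1 over the features outside $S_i$. A parity that involves any of these features averages to zero, and the other parities are unchanged. Hence,

$$p(y|s_i)=\frac12\Big(1+y\sum_{j\,:\,S_j\subseteq S_i}2^{-j}\chi_j\Big). \tag{2}$$

Apart from $2^{-i}\chi_i$, every term of this sum has $j>i$, and $\sum_{j=i+1}^{2^n}2^{-j}<2^{-i}$. So the sum has the sign of $\chi_i$, that is, $g^*(S_i)=\chi_i$.

This classifier errs when $Y=-\chi_i$. Putting $y=-\chi_i$ in Equation 2 and taking expectations gives

$$R(g^*(S_i))=\frac12\Big(1-\sum_{j\,:\,S_j\subseteq S_i}2^{-j}E[\chi_i\chi_j]\Big)=\frac{1-2^{-i}}{2},$$

because $\chi_i\chi_j$ is the parity of $S_i\setminus S_j$, which is $1$ if $j=i$ and has mean zero otherwise. □

Theorems of this kind go back to Cover and Van Campenhout [1] and Van Campenhout [8], who work with continuous features. A discrete construction is given in [2, Theorem 32.1]. As explained in [7], these works yield the result for some discrete sample spaces, rather than for prescribed ones. The only earlier proof that we know of for prescribed sample spaces is that of Peña and Nilsson. They concentrate one class on the state $X=0$, split the other states according to which features are zero, and so express the risk of each subset as a double sum over its supersets and their states. They then choose the summands recursively along the ordering, each choice depending on the preceding ones, and finally normalize them. The proof above needs no such decomposition, recursion or normalization. The distribution is written down at once, and the contributions of all the other subsets to the risk of $S_i$ cancel, so there is nothing to adjust.

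The ingredients of our proof are standard. The behavior of parities under averaging is basic to the Fourier analysis of Boolean functions [6]. Heidari, Pradhan and Venkataramanan [3, Equation 8 and Theorem 1] use it to describe the best predictor of a Boolean function from a subset of its inputs, and Heidari et al. [4] develop the Fourier approach to the Bayes risk in feature selection. Weights that each exceed the sum of all the later ones are familiar from the representation of decision lists as linear threshold functions. Our contribution is to combine the two devices in Equation 1. We are not aware of an earlier proof of the ordering theorem along these lines.

Peña and Nilsson draw three further conclusions from their theorem and its proof. All three can be obtained with parities.

- *The distribution can be taken to have $p(x)>0$ and a single most likely class for every $x$.* The distribution above has both properties, the second because the sum in Equation 2 never vanishes and $S_1=X$.
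- *The $k$-optimal problem calls for exhaustive search.* Consider a deterministic method that learns about $p$ by querying Bayes risks. List the subsets by decreasing size, leaving open the order among those of size $k$. Whenever a new subset of size $k$ is queried, give it the last free position for that size. Answer each query with the risk in Theorem 1, which depends on the position alone. While two subsets of size $k$ remain unqueried, either may still be the unique best one. So the method needs at least $\binom nk-1$ queries in the worst case.
- *Missing the best subset can be very costly.* Keep the features as above and let $Y$ be the parity of one subset $S$. Then, $S$ has Bayes risk $0$, whereas every other subset of the same size has Bayes risk $1/2$.

We close this section by showing that even the distribution of the features may be prescribed.

**Corollary 1:** Let $r$ be any strictly positive distribution over $X$. Every ordering allowed in Theorem 1 is exhibited by a strictly positive distribution over $(X,Y)$ whose marginal over $X$ is $r$.

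*Proof:* Let $p$ be the distribution constructed above, let $m$ be the number of classes, and let $c=\min_x r(x)$. Then, $c\,p(x)<r(x)$ for all $x$, so

$$p'(x,y)=c\,p(x,y)+\frac{r(x)-c\,p(x)}{m}$$

is strictly positive and has marginal $r$. A classifier with risk $R$ under $p$ has risk $cR+(1-c)(1-1/m)$ under $p'$. This is strictly increasing in $R$, so the ordering of the Bayes risks is preserved. □

## 4 On the Minimal-Optimal Subset

In this section we assume, as in [7, Section 4], that every $x$ has positive probability and a single most likely class $g^*(x)$. Call a feature *essential* if $g^*(x)\neq g^*(x')$ for some states $x$ and $x'$ that differ in that feature only. Let $S^*$ be the set of essential features.

**Theorem 2:** Under these assumptions, $R(g^*(S))=R(g^*(X))$ iff $S\supseteq S^*$.

*Proof:* For any classifier $g$ over $X$,

$$R(g(X))-R(g^*(X))=\sum_x p(x)\big(p(g^*(x)|x)-p(g(x)|x)\big).$$

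By the assumptions, the summand is positive wherever $g(x)\neq g^*(x)$. So $g^*(X)$ is the only classifier over $X$ with minimal risk. The classifiers over $S$ are just the classifiers over $X$ that depend on $S$ alone. Therefore, $R(g^*(S))=R(g^*(X))$ iff $g^*(X)$ depends on $S$ alone.

If it does, then no feature outside $S$ is essential. Conversely, suppose that no feature outside $S$ is essential. Given two states that agree on $S$, we can pass from one to the other by changing the features outside $S$ one at a time, and no step changes the value of $g^*$. So $g^*(X)$ depends on $S$ alone. □

Theorems 4, 5 and 6 of [7] follow at once. First, $S^*$ is the unique minimal subset with minimal Bayes risk. Second, a feature can be removed from a superset of $S^*$ without raising the Bayes risk iff it is not essential. Hence, a backward search that starts from $X$ and makes such removals while it can, in any order, stops at $S^*$. Third, $X_i\in S^*$ iff $R(g^*(X\setminus X_i))>R(g^*(X))$, so $S^*$ can also be found with $n$ comparisons and no search.

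The ideas in this section are those of the earlier papers, and only the route is shorter. The description of $S^*$ by essential features is the discrete form of a characterization proposed by Nilsson et al. [5, page 593] and proved in [7, Theorem 7]. The two paragraphs of our proof are direct versions of the arguments for [7, Theorems 2 and 3].

## 5 Conclusions

We have given short, self-contained proofs of two results of Peña and Nilsson:

- Every strict ordering of the Bayes risks that respects inclusion occurs, whatever the prescribed sample spaces. One weighted sum of parities proves this, and it yields every Bayes classifier and every Bayes risk in closed form. The features may be independent, or follow any given strictly positive distribution.
- If all the feature states have positive probability and there are no ties, then the subsets with minimal Bayes risk are exactly those that contain the essential features.

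The gaps between consecutive risks in Theorem 1 shrink geometrically along the ordering. We have not addressed how large the smallest gap can be made when the sample spaces are prescribed.

## References

[1] Cover, T. and Van Campenhout, J. On the Possible Orderings in the Measurement Selection Problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7:657-661, 1977.

[2] Devroye, L., Györfi, L. and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[3] Heidari, M., Pradhan, S. S. and Venkataramanan, R. Boolean Functions with Biased Inputs: Approximation and Noise Sensitivity. arXiv:1901.10576, 2019.

[4] Heidari, M., Sreedharan, J., Shamir, G. I. and Szpankowski, W. Finding Relevant Information via a Discrete Fourier Expansion. In *Proceedings of the 38th International Conference on Machine Learning*, PMLR 139:4181-4191, 2021.

[5] Nilsson, R., Peña, J. M., Björkegren, J. and Tegnér, J. Consistent Feature Selection for Pattern Recognition in Polynomial Time. *Journal of Machine Learning Research*, 8:589-612, 2007.

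[6] O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[7] Peña, J. M. and Nilsson, R. On the Complexity of Discrete Feature Selection for Optimal Classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 32:1517-1522, 2010.

[8] Van Campenhout, J. The Arbitrary Relation between Probability of Error and Measurement Subset. *Journal of the American Statistical Association*, 75:104-109, 1980.
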